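# Optimal Strategies in Limit Games and Cost Games on Vector Addition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games on vector addition systems with states in which one of the two players is responsible for all counters. The objective combines a parity condition with finitely many resettable accumulators of nonnegative weights. We prove that the optimal bound on the accumulators from a given configuration is computable, together with a finite-state strategy attaining it. This covers weighted limit games. For these, finiteness of the bound is 2EXPTIME-complete. Yet, if the environment is responsible for the counters, neither finite optimal bounds nor optimal strategies have primitive recursive size.

## 1 Introduction

A reactive controller has to respond forever, and a good one responds quickly. Murano, Rubin, and Zimmermann [23] model this by weighted limit games. An automaton accepts some prefixes of a play, and the value of the play is the largest weight accumulated between consecutive accepted prefixes. On finite arenas, they compute optimal finite-state strategies in polynomial time. They also observe that an infinite arena may have three kinds of vertices: the controller wins with a finite value, wins only with an infinite value, or loses. They leave open how to compute optimal strategies in infinite arenas.

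Boundedness games have been solved on several classes of arenas generated by recursion [3, 8]. We consider the other classical source of infinite state spaces: vector addition systems with states (VASS), or Petri nets. Games on VASS are undecidable in general. Parity games become decidable when one player is responsible for all counters [1]. If this player is the environment, the counters can describe, for example, an unbounded pool of clients.

For each fixed bound, we then face a decidable parity game. This does not yield the value, since we never learn when to stop increasing the bound. On finite arenas, one replaces "the accumulated weight is bounded" by an ω-regular condition, but that reduction fails here (Example 1).

We solve the problem for *cost games*, which allow any parity condition and any number of resettable accumulators. Throughout, weights are nonnegative and one player owns all counters. Our contributions are the following.

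1. The value of a given configuration of a cost game is computable, and so is a finite-state strategy that is optimal from it (Theorem 1).
2. Consequently, Prompt-LTL synthesis against a VASS environment is decidable, as is boundedness of B-automata on VASS coverability languages (Corollary 1).
3. For limit games, the three classes of configurations are computable, and finiteness of the value is 2EXPTIME-complete (Theorem 2).
4. If the environment owns the counters, finite values and the sizes of optimal strategies can be Ackermannian, already for limit games (Theorem 3).

The case where the controller owns the counters follows from known techniques. The substance lies in the other case, whose main new ingredient is the algorithm of Subsection 3.2.

## 2 Definitions

Vectors are compared componentwise. Closed walks are nonempty, and a *cycle* is a simple closed walk.

**Counter Arenas.** A *counter arena* of dimension $d$ consists of a finite directed multigraph $(V,E)$ without dead ends, a partition of $V$ into $V_0$ and $V_1$, and *effects* $\delta\colon E\to\mathbb Z^d$. Effects are added along walks. A *configuration* is a pair $(v,x)\in V\times\mathbb N^d$, and $x$ is its *credit*.

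A *play* from $(v,x)$ is an infinite walk from $v$, in which Player $i$ chooses the edges leaving $V_i$. A finite or infinite walk from $v$ is *affordable* if $x+\delta(\rho)\ge0$ for each of its finite prefixes $\rho$.

**Cost Games.** A *cost game* adds to a counter arena:

- a priority in $\mathbb N$ for each edge;
- finitely many *meters*, where meter $j$ has weights $w_j\colon E\to\mathbb N$ and a set $R_j\subseteq E$ of resetting edges;
- the choice of one player as the *owner* of the counters.

A play is *even* or *odd* according to the largest priority occurring infinitely often. The *cost* of a walk is the supremum of $w_j(\rho)$ over all meters $j$ and all finite infixes $\rho$ in which no edge, except possibly the last, lies in $R_j$. Cost is monotone under infixes and subadditive under concatenation.

The *value* of an affordable play is its cost if it is even, and $\infty$ if it is odd. An unaffordable play is lost by the owner. Its value is $\infty$ if the owner is Player 0, and it is the cost of the longest affordable prefix if the owner is Player 1. This includes the single-sided VASS of [1], where only the owner's edges have effects.

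The value of a strategy for Player 0 is the supremum of the values of its plays. The value $\mathrm{val}(v,x)$ is the least value of a strategy from $(v,x)$, and a strategy attaining it is *optimal from* $(v,x)$. Player 0 *wins* from $(v,x)$ if the value is $0$ once all meters are deleted.

The game $\mathcal G[N]$ has no meters. It stores the current meter readings of $\mathcal G$ in its vertices. An edge that pushes a reading above $N$ keeps its effect, but leads to a sink whose loop has effect $0$ and odd priority. A strategy has value at most $N$ in $\mathcal G$ exactly if it wins $\mathcal G[N]$.

**Limit Games.** A *limit game* is a cost game with one meter. Its resetting edges are called *accepting* and have priority 2. All other edges have priority 1. Taking the product with the specification automaton turns the games of [23] into this form and preserves the values of affordable plays.

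**Finite-state Strategies.** A finite-state strategy has a finite memory that is updated along edges. It chooses its moves from the vertex and the memory state, without reading the counters. Its *graph* from $v$ consists of the reachable pairs of a vertex and a memory state, with one edge for each move consistent with the strategy.

A closed walk is

- *leaking* if some meter has positive weight on it but is not reset on it;
- *repeatable* if its effect is nonnegative and its largest priority is odd.

**Games without Meters.** We use the following results.

**Fact 1.** In a game without meters, the set of configurations from which the owner wins is upward closed, and its minimal elements are computable [1]. Suppose there are $p$ priorities and all effects are bounded by $\Delta\ge2$ in absolute value. Then the winner from $(v,x)$ can be determined in time polynomial in $(|E|\Delta)^{2^{O(d\log(d+p))}}$ and the length of $x$ [12].

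The next two lemmas are essentially from [9]. We prove the forms we need.

**Lemma 1.** For every vertex $v$, exactly one of the following holds.

1. For some credit, Player 1 has a strategy from $v$ all of whose plays are affordable and odd.
2. Player 0 has a positional strategy whose graph from $v$ has no repeatable closed walk.

*Proof.* Consider an affordable odd play in a finite graph. Choose infinitely many late positions at one node, separated by occurrences of the largest recurring priority. By Dickson's lemma, two of them enclose a repeatable closed walk. So the cases exclude each other.

We show that one of them holds by induction on $|E|$. If Player 0 has no choices, either (2) holds or Player 1 walks to a repeatable closed walk and repeats it. Otherwise, split the edges leaving some $u\in V_0$ into two nonempty parts, obtaining arenas $\mathcal A_1$ and $\mathcal A_2$. If (2) holds for $v$ in either arena, we are done. So assume (1) holds for $v$ in both.

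If (1) fails for $u$ in some $\mathcal A_k$, then his strategy from $v$ in $\mathcal A_k$ avoids $u$ and works in the whole arena. Otherwise, he follows his strategy in $\mathcal A_1$ until $u$ is reached. Afterwards he splits the play, at its visits to $u$, into one play of each $\mathcal A_k$, and follows his strategy from $u$ in each. The sum of the three credits suffices, and the interleaved play is odd. ∎

**Lemma 2.** Let $\mathcal F\subseteq 2^E$ be closed under union. Suppose a player can ensure from $(v,x)$ that the play is affordable and that its set of recurring edges is in $\mathcal F$. Then this player has a finite-state strategy whose graph has two properties.

1. The edge set of every closed walk is in $\mathcal F$.
2. Each node $t$ has a label $x_t\in\mathbb N^d$, equal to $x$ at the initial node, and $x_t+\delta(e)\ge x_{t'}$ for every edge $e$ from $t$ to $t'$.

*Proof.* Unfold the strategy into a tree labelled with the counter values. By Dickson's lemma, each branch has a node $t'$ and a proper ancestor $t$ at the same vertex such that $x_t\le x_{t'}$ and the edges between them form a set in $\mathcal F$. At the first such $t'$, redirect the incoming edge to $t$. The result is finite by König's lemma. The edge set of any closed walk is a union of cycles closed by redirected edges. ∎

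## 3 Cost Games

**Theorem 1.** Given a cost game, with either player as owner, and a configuration, one can compute its value and a finite-state strategy for Player 0 that is optimal from it.

The following example shows what has to be overcome.

**Example 1.** Player 1 owns a single counter, initially $0$. At his vertex $a$, he can increment it on an accepting loop of weight $0$, or move to $b$ with weight $0$. At $b$, there is a nonaccepting loop with effect $-1$ and weight $1$. Every affordable play consists of accepting edges, but the value is $\infty$. This is a variant of the one-counter example in [23].

Now give $b$ to Player 0 and add a second loop there, with effect $+k$, weight $0$, and odd priority, which resets the meter. She has to exhaust the counter while keeping the meter bounded. The value is $k+1$: she must take the first loop $k+1$ times for each use of the second. Thus, unlike in Lemma 1, she has to count.

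In Subsections 3.1 to 3.3, Player 1 is the owner. We first characterize when one bound works for all credits. We then make this characterization effective, and finally reduce the case of a given credit to it.

### 3.1 Clean Strategies

A finite-state strategy for Player 0 is *clean* from $v$ if its graph from $v$ has no leaking and no repeatable closed walk.

Player 1 *exceeds* $N$ from $(v,x)$ if he can ensure that the play has an affordable prefix of cost greater than $N$, or is affordable and odd. This implies $\mathrm{val}(v,x)>N$. The same strategy works after any affordable history ending in some $(v,x')$ with $x'\ge x$.

**Lemma 3.** Let $A$ be the set of vertices from which there is no clean strategy.

1. The plays of a clean strategy have uniformly bounded cost. For every credit, those that are affordable are even.
2. For every $N$ there is a $c$ such that Player 1 exceeds $N$ from $(v,(c,\dots,c))$ for all $v\in A$. Moreover, he can ensure that every prefix of cost at most $N$ is affordable and ends in $A$.

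*Proof.* (1) Between two resets of a meter, no edge of the strategy's graph with positive weight for that meter is repeated, since this would give a leaking closed walk. The second claim follows as in Lemma 1.

(2) Choose a clean strategy for each vertex outside $A$, and let $N_0$ bound their costs. Apply Lemma 1 to $\mathcal G[N+N_0]$, starting at $v\in A$ with all readings zero.

A strategy as in its second case avoids the sink, whose loop is repeatable. It has no leaking closed walk, because the readings are stored. So it would be clean from $v$, which is impossible.

Hence, for some credit, Player 1 makes all plays of $\mathcal G[N+N_0]$ affordable and odd. In particular, he exceeds $N$. Suppose a prefix of cost at most $N$ ended outside $A$. Player 0 could continue with a clean strategy. The resulting play would avoid the sink, so it would be affordable and odd in $\mathcal G$, contradicting (1). ∎

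### 3.2 Computing Clean Strategies

We solve a more general problem by recursion. Let $X,Y\subseteq E$ be disjoint and let $h\in\mathbb Q_{\ge0}^d$. Let plays stop after the first edge from $Y$, and omit these last edges from the graphs of strategies. Define $\mathrm{Win}(X,Y,h)$ as the set of vertices from which Player 0 has a finite-state strategy such that

- only edges from $X\cup Y$ are taken, by either player;
- every closed walk $\gamma$ in its graph is neither leaking nor repeatable, and satisfies $h\cdot\delta(\gamma)\le0$.

Thus, $\mathrm{Win}(E,\emptyset,0)$ is the set of vertices with a clean strategy.

For $D\subseteq E$, let $V(D)$ be the set of endpoints of edges in $D$. Call $h$ *flat on* $D$ if $h\cdot\delta(\gamma)=0$ for all cycles $\gamma$ in $D$.

A *certificate* for $(X,Y,h)$ consists of a set $D\subseteq X$, disjoint sets $T,P\subseteq D$ with $P\neq\emptyset$, and a vector $g\in\mathbb Q^d_{\ge0}$, subject to four conditions.

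- **(C1)** $g=h$, or $h$ is flat on $D$.
- **(C2)** One of the following holds.
  - *Linear case:* every cycle $\gamma$ in $T\cup P$ has $g\cdot\delta(\gamma)\le0$, with strict inequality if it meets $P$.
  - *Parity case:* $g=0$, the largest priority in $D$ is even, and $P$ is the set of edges of $D$ with this priority.
- **(C3)** $V(D)\subseteq\mathrm{Win}(T,\,Y\cup P,\,0)$.
- **(C4)** For every meter $j$ with positive weight on some edge of $D$, the set $D_j=D\cap R_j$ is nonempty and $V(D)\subseteq\mathrm{Win}(D\setminus D_j,\,Y\cup D_j,\,g)$.

Edges in $P$ represent progress for Player 0. By (C3) she can work towards progress. By (C4) she can work towards a reset at a bounded loss, measured by $g$. She pays for these losses by making enough progress first.

**Lemma 4.** Every certificate satisfies $V(D)\subseteq\mathrm{Win}(X,Y,h)$.

*Proof.* Player 0 plays in rounds. A round begins with $K$ *progress stages*, where $K\ge1$ is fixed below. In each, she follows a strategy from (C3) until an edge of $P$ is taken. Then comes one *reset stage* for each meter $j$ in (C4), in which she follows the corresponding strategy until an edge of $D_j$ is taken. Stages end in $V(D)$, so the next strategy is always available. Her memory contains the position in the round and the memory of the current strategy. Only edges of $D\cup Y$ are used.

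In the parity case, let $K=1$. In the linear case, call $g\cdot\delta(\rho)$ the *gain* of a walk $\rho$. The gain of a reset stage is bounded above independently of $K$, because the finite graph of its strategy has no closed walk of positive gain.

The $K$ progress stages form a walk in $T\cup P$ with $K$ edges from $P$. Decompose it into a simple path and cycles. At least $K/|V|-1$ of these cycles meet $P$. By (C2), the gain of this walk tends uniformly to $-\infty$ as $K$ grows. Choose $K$ so that every complete round has negative gain.

Now let $\gamma$ be a closed walk in the graph of the combined strategy. If $\gamma$ contains no edge that ends a stage, it is a closed walk of one of the component strategies. It is then neither leaking nor repeatable, and $g\cdot\delta(\gamma)\le0$ by (C2) or (C4).

Otherwise, up to rotation, $\gamma$ consists of complete rounds. It resets every meter that has positive weight on $D$, so it is not leaking. In the parity case, its largest priority is even. In the linear case, $g\cdot\delta(\gamma)<0$, so its effect has a negative entry. In neither case is it repeatable.

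Thus $g\cdot\delta(\gamma)\le0$ for every $\gamma$, and (C1) gives $h\cdot\delta(\gamma)\le0$. ∎

**Lemma 5.** Suppose the graph of a strategy witnessing membership in $\mathrm{Win}(X,Y,h)$ has a bottom strongly connected component $S$ with at least one edge. Then $(X,Y,h)$ has a certificate.

*Proof.* Let $D$ be the set of arena edges occurring in $S$. Call $g\in\mathbb Q^d_{\ge0}$ *admissible* if $g\cdot\delta(\gamma)\le0$ for all closed walks $\gamma$ of $S$. Both $0$ and $h$ are admissible.

When restarted at any node of $S$, the strategy stays in $S$ until it takes an edge of $Y$. Hence, for all admissible $g$ and all $D'\subseteq D$,
$$V(D)\subseteq\mathrm{Win}(D\setminus D',\,Y\cup D',\,g).\tag{1}$$
A closed walk through all edges of $S$ is not leaking, so the sets $D_j$ in (C4) are nonempty. Therefore (C4) holds for every admissible $g$.

*Claim. If $g$ is admissible and not flat on $D$, then there are $T$ and $P\ne\emptyset$ satisfying (C3) and the linear case of (C2).*

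For a node $s$ of $S$, let $\psi(s)$ be the maximum of $g\cdot\delta(\rho)$ over the walks $\rho$ in $S$ that start at $s$, including the empty walk. This is finite by admissibility. Let $\varphi(v)$ be the minimum of $\psi(s)$ over the nodes $s$ of $S$ with vertex $v$, and call nodes attaining it *minimal*. For an edge $e\in D$ from $v$ to $v'$, put
$$\hat g(e)=g\cdot\delta(e)+\varphi(v')-\varphi(v).$$
Let $T$ and $P$ be the sets of edges of $D$ on which $\hat g$ is zero and negative, respectively. The $\varphi$-terms cancel along cycles, which gives (C2).

If $e$ leads in $S$ from a minimal node $s$ to a node $s'$, then
$$\hat g(e)\le g\cdot\delta(e)+\psi(s')-\psi(s)\le0.$$
If $\hat g(e)=0$, then $s'$ is minimal too. So, when restarted at a minimal node, the strategy uses only $T$ until it takes an edge of $Y\cup P$. This proves (C3).

Finally, suppose $P=\emptyset$. Then all successors of minimal nodes are minimal, so all nodes of $S$ are minimal and $T=D$. This makes $g$ flat on $D$, a contradiction. The claim follows.

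If $h$ is not flat on $D$, apply the claim with $g=h$. Otherwise, (C1) holds for every $g$, and we are done if some admissible $g$ is not flat on $D$.

It remains to treat the case where all admissible vectors are flat on $D$. Let $z_1,\dots,z_r$ be the effects of the cycles of $S$. No $g\ge0$ satisfies $g\cdot z_i\le0$ for all $i$ with some inequality strict. By Farkas' lemma, there are positive integers $\lambda_i$ with $\sum_i\lambda_iz_i\ge0$.

As $S$ is strongly connected, these cycles, with multiplicities $\lambda_i$, combine into one closed walk. It uses every edge of $S$ and has nonnegative effect. It is not repeatable, so the largest priority in $D$ is even. Let $P$ be the set of edges of $D$ with that priority, let $T=D\setminus P$, and let $g=0$. Then (C3) follows from (1). ∎

**Lemma 6.** The set $\mathrm{Win}(X,Y,h)$ and witnessing strategies are computable.

*Proof.* Call two vectors in $\mathbb Q_{\ge0}^d$ *equivalent* if their scalar products with $\delta(\gamma)$ have the same sign for each cycle $\gamma$ of the arena. There are finitely many classes, and linear programming yields a representative of each. We prove the lemma by induction on $|X|$. At the same time, we show that $\mathrm{Win}(X,Y,h)$ depends only on the class of $h$.

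Conditions (C3) and (C4) refer to proper subsets of $X$. Condition (C2) and flatness depend only on classes. In searching for certificates, it therefore suffices to try $g=h$, $g=0$, and the representatives. For the same reasons, the sets $D$ that occur in certificates depend only on the class of $h$.

Let $Z$ be the set of vertices at which Player 0 can force the next edge to lie in $Y$. Let $X'$ consist of the edges of $X$ that end in $Z$ or belong to the set $D$ of some certificate. This set is computable. By Lemma 4, all its edges end in $\mathrm{Win}(X,Y,h)$. Consequently,
$$\mathrm{Win}(X,Y,h)=\mathrm{Win}(X\setminus X',\,Y\cup X',\,h).$$
For the inclusion from left to right, stop earlier. For the converse, switch permanently to a witnessing strategy after the first edge of $X'$. If $X'\neq\emptyset$, the induction hypothesis applies.

If $X'=\emptyset$, then $\mathrm{Win}(X,Y,h)=Z$. Indeed, consider a witnessing strategy from a vertex outside $Z$ and a bottom component of its graph. By Lemma 5, the component has no edge, so its vertex is in $Z$. It is then not the initial node, and it is entered by an edge of $X$. That edge would belong to $X'$.

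All strategies used above are constructed effectively. ∎

### 3.3 From a Given Credit to Clean Strategies

Fix $(v_0,x_0)$. We build a finite arena $\mathcal K$ by a variant of the Karp–Miller construction [19]. It is a forest with additional edges, and its nodes have labels in $V\times(\mathbb N\cup\{\omega\})^d$. The first root has label $(v_0,x_0)$. *Ancestors* are always taken within one tree and include the node itself.

Let node $t$ have label $(v,x)$, let $e$ lead from $v$ to $v'$, and put $x'=x+\delta(e)$, where $\omega$ absorbs integers. The node $t$ belongs to the same player as $v$. It receives a copy of $e$, whose target is given by the first applicable rule.

1. If $x'$ has a negative entry, the target is a sink $\top$. This edge and the loop at $\top$ have zero effect, zero weights, and even priority.
2. If an ancestor has label $(v',x')$, it is the target.
3. If an ancestor $u$ has label $(v',y)$ with $y\le x'$, choose an $i$ with $y_i<x'_i$. The target is the root of a new tree, labelled by $v'$ and by $x'$ with entry $i$ replaced by $\omega$. This edge is a *jump* with *anchor* $u$ and *index* $i$.
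4. Otherwise, the target is a new child labelled $(v',x')$.

In rules 2 to 4, the copy inherits all data of $e$. All nodes of one tree have the same $\omega$-entries. Each tree is finite by Dickson's and König's lemmas, and each jump adds an $\omega$. So $\mathcal K$ is finite and computable.

**Lemma 7.** We have $\mathrm{val}(v_0,x_0)<\infty$ if and only if there is a clean strategy in $\mathcal K$ from the first root. Such a strategy yields a finite-state strategy of finite value from $(v_0,x_0)$.

*Proof.* Given a clean strategy, Player 0 simulates the play in $\mathcal K$. The labels dominate the true counters, so an affordable prefix does not reach $\top$. Lemma 3(1) now bounds the value.

Conversely, let $A$ be the set of nodes of $\mathcal K$ without a clean strategy. Note that $\top\notin A$. Fix $N$. We show the following by induction on the number of finite entries of $x$:

> If a root with label $(v,x)$ is in $A$, then Player 1 exceeds $N$ in the original game from $(v,x)$, with each $\omega$ replaced by a sufficiently large number.

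Applied to the first root and all $N$, this proves the lemma.

Let $J$ be the number of jumps leaving the tree of this root. By induction, one number $c'\ge1$ is sufficiently large for all their targets that lie in $A$. Let $c$ be given by Lemma 3(2) for $\mathcal K$ and $N$. Replace each $\omega$ by $c'+(Jc'+1)c$.

Player 1 plays in rounds, the first starting at the root. In each round, he follows a fresh copy of the strategy from Lemma 3(2). If the round exceeds cost $N$ or lasts forever, he has achieved his goal, provided the play is affordable.

Otherwise, the round ends with a jump into $A$. If this particular jump has now been taken $c'$ times, he switches to the strategy for its target. If not, he starts a new round at its anchor. The anchor is in $A$, since all ancestors of the current node have been visited before.

It remains to check the counters. There are at most $Jc'+1$ rounds, and at no time has a round lowered a counter by more than $c$. So the counters corresponding to $\omega$-entries never drop below $c'$.

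Every other counter equals the entry of the current label plus a nonnegative surplus. Returning to an anchor adds $x'-y\ge0$ to the surplus, in the notation of rule 3. Hence all moves are affordable. When a jump with index $i$ is taken for the $c'$-th time, counter $i$ is at least $c'$, and the remaining finite entries of the target label are covered. So the strategy for the target applies. ∎

### 3.4 Computing Optimal Strategies

*Proof of Theorem 1.* Let Player 1 be the owner. Lemmas 6 and 7 decide whether the value is finite. If it is not, every strategy is optimal. If it is, apply the same lemmas to $\mathcal G[0],\mathcal G[1],\dots$, where all values are $0$ or $\infty$. The first game won by Player 0 gives the value and an optimal finite-state strategy.

Let Player 0 be the owner. Let $\mathcal F$ consist of the edge sets that have an even largest priority and reset every meter having positive weight on them. This family is closed under union.

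A play of finite value is affordable, and its set of recurring edges is in $\mathcal F$. Conversely, if Player 0 can ensure these two properties, Lemma 2 gives a strategy without leaking closed walks whose plays are affordable and even. Its value is finite by the argument for Lemma 3(1).

The condition given by $\mathcal F$ is ω-regular. So Fact 1, applied to the product with a deterministic parity automaton, decides finiteness. If the value is finite, Fact 1 also finds the least $N$ for which she wins $\mathcal G[N]$. A winning strategy for that game as in Lemma 2 is found by enumeration. ∎

For the applications, recall that a *B-automaton* is a nondeterministic finite automaton with meters. It maps a word to the least cost of an accepting run. The *coverability language* of a labelled VASS consists of the labels of affordable walks from its initial configuration to a final state.

**Corollary 1.** The following problems are decidable.

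1. Given a labelled counter arena owned by Player 1, a configuration, and a Prompt-LTL formula $\varphi$: is there a $k$ such that Player 0 can make every affordable play satisfy $\varphi$ with bound $k$?
2. Given a B-automaton and a labelled VASS: is the automaton bounded on the coverability language?

*Proof.* (1) The alternating-color technique [21] constructs an LTL formula $\varphi'$ over two-colored words with two properties. If a word satisfies $\varphi$ with bound $k\ge1$, then its colorings with blocks of length $k$ satisfy $\varphi'$. If some coloring with blocks of length at most $k$ satisfies $\varphi'$, then the word satisfies $\varphi$ with bound $2k$.

Let Player 0 choose the colors. Use one meter for the block length, and take the priorities from a deterministic parity automaton for $\varphi'$. The answer is yes exactly if the value is finite.

(2) By [10, 11], we may assume that the automaton is history-deterministic, as the conversion is effective and preserves boundedness on every set of words. This means that for every $N$ there are an $N'$ and a rule for choosing transitions online which builds an accepting run of cost at most $N'$ on each word of value at most $N$.

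Player 1 runs the VASS and owns its counters. After each letter, Player 0 chooses a transition of the automaton or resigns, which stops the meters. In a final state of the VASS, Player 1 may enter an odd sink if she has resigned or her state is not accepting. All other priorities are even.

A strategy of finite value gives accepting runs of bounded cost on the whole language. Conversely, suppose $N$ bounds the automaton on the language. She follows the rule and resigns when it has no move or would exceed $N'$. In that event, no extension of the current word is in the language. So her strategy has value at most $N'$. ∎

## 4 Limit Games in Counter Arenas

The arena $\mathcal K$ can be Ackermannian in size. For limit games, finiteness of the value can be decided without building it.

**Theorem 2.** For limit games on counter arenas, with either player as owner, the following hold.

1. Deciding whether a configuration has finite value is 2EXPTIME-complete. It takes polynomial time if the dimension is fixed and the effects are given in unary.
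2. The set of winning configurations and the set of configurations of finite value are computable, by means of the minimal elements of these sets or of their complements.

If Player 0 is the owner, the proof of Theorem 1 shows that the two sets coincide. The upper bounds and part (2) then follow from Fact 1.

So let Player 1 be the owner. Call an edge *marked* if it is accepting or has positive weight. We define a game $\mathcal G^*$ without meters, in which he may ask for a counter to be treated as unbounded. Its vertices also store a set $I\subseteq\{1,\dots,d\}$, initially empty. One step of $\mathcal G$ is simulated in three parts.

- **(a)** An edge is chosen as in $\mathcal G$ and has its usual effect. Its priority is 4 if it is accepting, 3 if it is nonaccepting with positive weight, and 1 otherwise.
- **(b)** Player 1 may *request* one $i\notin I$, which decrements counter $i$. Player 0 either *grants* the request, adding $i$ to $I$, or *refuses* it with priority 5.
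- **(c)** After a marked edge or a request, Player 1 may iterate a *refill* loop of priority 2, which increments all counters in $I$.

All remaining edges have priority 1. The game has $O(2^dd\,|E|)$ edges and does not depend on the initial credit.

**Lemma 8.** Player 1 wins $\mathcal G^*$ from $(v_0,x_0)$, with $I=\emptyset$, if and only if $\mathrm{val}_{\mathcal G}(v_0,x_0)=\infty$.

*Proof.* Suppose he wins $\mathcal G^*$. Lemma 2 gives him a strategy whose graph has $s$ nodes and only closed walks with odd largest priority. Fix $N$. Consider a node $t$ at the beginning of a step, with vertex $v$ and set $I$. We show by downward induction on $I$ that he exceeds $N$ in $\mathcal G$ from $(v,x_t)$, with the entries in $I$ replaced by a sufficiently large number.

Let $c'\ge1$ be sufficiently large for all such nodes with a larger set. He follows his strategy and simulates (b) and (c) privately. He refuses each request until some counter is requested for the $c'$-th time, and grants that request. The true value of this counter is then at least $c'$, since he never really paid for the requests. The other true counters outside $I$ always dominate the simulated ones.

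Before this grant, and while the cost is at most $N$, we have the following bounds.

- There are at most $dc'$ requests.
- A stretch without requests has at most $s$ accepting edges, since no closed walk has largest priority 4.
- A stretch without accepting edges has at most $N$ edges of positive weight.
- A refill loop is iterated at most $s$ times in a row.

So the total refill is bounded independently of the true counters in $I$. If these start high enough, they stay above $c'$ without any refill.

Now either the cost exceeds $N$, or the grant occurs and the induction hypothesis applies, or the play is affordable and has only finitely many accepting edges. Thus he exceeds $N$. Taking $I=\emptyset$ and all $N$ shows that the value is infinite.

Conversely, suppose the value is infinite. By Lemma 7, the first root of $\mathcal K$ lies in the set $A$ of nodes without a clean strategy. At a node of $A$, all edges of Player 0 stay in $A$, and Player 1 has an edge that does.

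Fix a tree of $\mathcal K$, and let $I$ be the set of its $\omega$-coordinates. Form an arena $\mathcal K'$ from its nodes in $A$ and their edges into $A$. Add priorities and refill loops as in (a) and (c), and redirect the jumps to a sink with an odd loop of effect $0$.

We claim that the first case of Lemma 1 holds at every node of $\mathcal K'$. Otherwise, Player 0 has a positional strategy from some node without repeatable closed walks, and it avoids the sink. Consider a closed walk consistent with it that has no accepting edge. Its effect outside $I$ is zero.

If this walk had an edge of positive weight, adding refills would make it repeatable with largest priority 3. Hence it has no marked edge. Its largest priority is then 1, so its effect is not nonnegative. Viewed in $\mathcal K$, the strategy therefore has no leaking or repeatable closed walk as long as the play stays in $A$. Switching to a clean strategy when Player 1 leaves $A$ gives a clean strategy from a node of $A$. This contradiction proves the claim.

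In $\mathcal G^*$, Player 1 tracks a node of $\mathcal K$ and follows the strategies given by the claim. At each jump he requests its index. After a refusal he continues at the anchor, which is in $A$ as in Lemma 7. After a grant he continues at the target root. In both cases, he first refills the counters in $I$ to the credit needed by the next strategy.

The counters outside $I$ always dominate the current label, since the surplus at the jump pays for the request. So the play is affordable. There are at most $d$ grants. Hence either priority 5 recurs, or the play eventually follows one odd play of some $\mathcal K'$. ∎

*Proof of Theorem 2.* For Player 1 as owner, the upper bounds and part (2) follow from Fact 1 and Lemma 8.

For hardness, it is 2EXPTIME-hard to decide whether the owner can force an affordable prefix ending in a given target [13]. Set all weights to zero and replace the edges leaving the target by a loop with effect $0$. If the owner is Player 0, make only this loop accepting. If the owner is Player 1, make all other edges accepting. In both cases, finiteness of the value decides the given instance. ∎

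Although finiteness has elementary complexity, optimal play does not. Let $\mathrm{Ack}$ denote the Ackermann function.

**Theorem 3.** There are limit games $\mathcal G_k$ of size polynomial in $k$, with Player 1 as owner and with a designated initial configuration, and numbers $n_k\ge\mathrm{Ack}(k)$, such that:

1. the value of $\mathcal G_k$ lies between $\sqrt{n_k}-1$ and $\lceil\sqrt{n_k}\,\rceil$;
2. every strategy with $s$ memory states has value at least $n_k/s-1$.

In particular, optimal finite-state strategies have at least $\sqrt{n_k}-2$ memory states.

*Proof.* Consider the following gadget with counters $x$ and $y$. Player 0 moves at $b$, and Player 1 moves at $a$ and $z$.

| edge | effect | weight | accepting |
|---|---|---|---|
| $a\to b$ | $x-1$ | 1 | no |
| $b\to a$ | none | 0 | no |
| $b\to a$ | $y+1$ | 0 | yes |
| $a\to z$ | none | 0 | yes |
| $z\to z$ | $y-1$ | 1 | no |

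Start at $a$ with $x\le n$ and $y=0$. No play is affordable. If Player 0 takes her accepting edge at every $\lceil\sqrt n\,\rceil$-th visit to $b$, her value is at most $\lceil\sqrt n\,\rceil$.

For $x=n$, let Player 1 visit $b$ exactly $n$ times and then move to $z$. Suppose Player 0 has taken her accepting edge $r$ times. The cost is then at least $r$ and at least $n/(r+1)$. So it is at least $\sqrt n-1$.

If she has $s$ memory states, her memory states at the visits to $b$ are eventually periodic, with preperiod and period summing to at most $s$. If the period contains no accepting choice, the cost is at least $n-s$. Otherwise $r\ge\lfloor n/s\rfloor$. In both cases, the cost is at least $n/s-1$.

By Mayr and Meyer [22], there is a VASS of size polynomial in $k$ such that the largest value of a designated counter $x$ in a designated state is a finite number $n_k\ge\mathrm{Ack}(k)$. Let Player 1 run this VASS along accepting edges of weight zero. From the designated state he may enter the gadget, where $y$ is a fresh counter. ∎

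The gadget also shows why Theorem 1 fixes the initial configuration. Its value is $\Theta(\sqrt n)$, while each fixed finite-state strategy has value $\Omega(n)$. So no finite-state strategy is optimal from all configurations.

## 5 Related Work

The closest results on counter arenas concern qualitative objectives. Brázdil, Jančar, and Kučera [5] studied reachability games. Abdulla, Mayr, Sangnier, and Sproston [1] solved parity games with a single owner, and Colcombet, Jurdziński, Lazić, and Schmitz [12] determined their complexity, building on [18]. These results decide each game $\mathcal G[N]$, but not whether some $N$ works. Ajdarów and Kučera [2] analyze how the termination time in VASS games grows with the credit. Unboundedness properties of VASS without a second player are treated in [14, 15]. We know of no earlier solution to boundedness games with resets and parity conditions on VASS.

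On finite arenas, boundedness reduces to ω-regular conditions because finite-state strategies suffice [4, 17]. Lemma 3 uses this idea, but Player 0 must now also exploit the counters. Chatterjee and Fijalkow [8] solve boundedness games on pushdown graphs, and Barozzini, Clemente, Colcombet, and Parys [3] treat safe recursion schemes. Carayol and Hague [6] compute optimal strategies in pushdown reachability games.

Subsection 3.2 draws on three earlier ideas. The use of Farkas' lemma on cycles goes back to Kosaraju and Sullivan [20]. Half-spaces serve as certificates for the opponent of the owner in [12, 18]. Saving energy to pay for detours appears in the one-dimensional energy parity games of Chatterjee and Doyen [7].

## 6 Conclusion

Optimal finite-state strategies from a given configuration are computable for cost games on VASS with a single owner of the counters. For limit games, this settles the question of Murano, Rubin, and Zimmermann on this class of infinite arenas, including the computation of the three kinds of configurations.

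The result does not extend to all monotone systems. Suppose the counters themselves can be reset. Player 1 can run a reset net along accepting edges and then spend all its tokens on nonaccepting edges of weight one. The value is finite exactly if the net is bounded, which is undecidable [16].

Two questions remain open. First, our finiteness test for general cost games builds the arena $\mathcal K$, and we do not know whether the 2EXPTIME bound extends beyond limit games. Second, the gadget in Theorem 3 shows that values can grow like a fractional power of the credit. It would be interesting to classify and compute the possible growth rates.
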